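# How Many Instance-Dependent Outliers Can Noisy Label Learning Tolerate? Sharp Limits With and Without a Crowd

Claude

*Autonomous unpublished manuscript*

## Abstract

Confusion matrices turn noisy label learning into a matrix factorization problem, in which items with instance-dependent confusions appear as outlying columns. Nguyen, Ibrahim and Fu identify this model with a crowd of annotators, assuming that the outliers leave the subspace of the nominal data. We determine how many outliers exact identification can survive when the label distributions are known and the classifier is unrestricted. We consider all conditions on the class posteriors that are stable under small changes of their nonzero entries. Against arbitrary outliers, the optimal tolerated fraction depends only on the number of classes $K$ and tends to $1/5$. It is the same for one annotator as for any crowd. With the subspace assumption and at least two annotators, it is $1/2$.

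We also find the limit of their minimum-volume criterion. If a fraction $\epsilon$ of the items are worst-case outliers outside the subspace and the confusion matrices are positive, its trimming budget cannot exceed the fraction $\min\{(1+3\epsilon)/4,(1+\epsilon)/3\}+1/(2K)$. Explicit posteriors attain this bound, up to the last term, when every class has a label whose precision exceeds an absolute constant below one. Under the same precision condition, the criterion tolerates $1/5$ arbitrary outliers on explicit posteriors. Without that condition, it tolerates $7/71$.

## 1 Introduction

Label noise is commonly described by a confusion matrix acting on the class posterior of each item [2]. The posteriors and the matrix are then the two factors of a nonnegative matrix factorization (NMF). They can be identified under geometric conditions, such as anchor points or the sufficiently scattered condition (SSC) [3–5].

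Nguyen, Ibrahim and Fu [1] allow some items to have their own confusion matrices. They observe that a sparsity constraint alone cannot expose these outliers when there is one annotator. With a crowd, the nominal items occupy a proper subspace, and outliers that leave it can be removed. Their criterion discards at most $C$ of the $N$ items and fits the smallest simplex to the rest. Its guarantee is stated for $C$ equal to the number of outliers, with a remark that it extends to larger $C$. The standing restriction is $C\le N/2$.

This leaves two questions. How much outlier tolerance is due to the crowd? How far can $C$ be overestimated?

**Contributions.** Our answers concern exact identification from known label distributions.

*(i) The limit for every method.* Against arbitrary outliers, the optimal tolerance of a stable condition on the posteriors is

$$
\epsilon_K=\frac{\lfloor K^2/4\rfloor}{K(K-1)+\lfloor K^2/4\rfloor}\longrightarrow \frac15,
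$$

for every number of annotators, including one. A crowd with the subspace assumption raises it to $1/2$. When each item has few plausible classes, the gain is much smaller, and for deterministic labels it is zero.

*(ii) The limit for volume minimization.* For large $K$, we determine the largest budget that the criterion of [1] can use, and we construct posteriors that attain it under a precision condition on the labels. The construction remains identifiable after deletions that destroy the SSC. Its analysis rests on a new determinant inequality on the Boolean cube.

**Notation.** $\Delta_K$ is the probability simplex, $e_k$ is a unit vector, and $\mathbf 1_S$ is the indicator of $S\subseteq[K]$. Inequalities between vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm. Throughout, $K\ge2$.

## 2 Problem Statement

**The Confusion Model.** There are $M\ge1$ annotators. Let $W=[w_1,\dots,w_K]\in\mathbb R^{MK\times K}$ stack their column-stochastic confusion matrices. Each column of $G\in\mathbb R^{MK\times N}$ stacks the $M$ label distributions of one item. An *explanation* of $G$ is a triple $(W,F,\mathcal I)$ such that

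$$
G(:,\mathcal I^c)=WF,
$$

where the columns of $F$ lie in $\Delta_K$. We write $t=|\mathcal I|$ for the number of outliers and $n=N-t$ for the number of nominal items. The true $W$ has rank $K$, so recovering it also recovers the posterior of every nominal item.

An outlier column can be any element $g$ of $(\Delta_K)^M$. It is generated by the instance-dependent confusion matrices $g^{(m)}\mathbf 1^\top$. We call the outliers *separated* if they all lie outside $\operatorname{range}(W)$. This is [1, Assumption 3.2].

As in [1, Theorem 3.6], we work in the limit where $G$ is known. As in [1, Fact 2.1], the classifier can assign any posteriors to the items.

**Identifiability Conditions.** A *condition* is a nonempty set $\mathcal H$ of $K\times n$ posterior matrices, closed under reordering columns. It is *stable* if, whenever $F\in\mathcal H$, every sufficiently close posterior matrix with the same zero pattern is in $\mathcal H$. Requiring a given number of anchor points per class is an example.

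The condition *tolerates* $C$ outliers if any two explanations of the same data, with rank-$K$ confusion stacks, posteriors in $\mathcal H$ and at most $C$ outliers, have the same $W$ up to column permutation. The tolerated fraction is $C/(n+C)$. For tolerance of separated outliers, both explanations are required to be separated.

**The Volume Criterion.** For $C\ge t$, the criterion of [1, Theorem 3.6] is

$$
\text{minimize }\det(\widehat W^\top\widehat W)\quad\text{over explanations }(\widehat W,\widehat F,\widehat{\mathcal I})\text{ of }G\text{ with }|\widehat{\mathcal I}|\le C. \tag{1}
$$

It *succeeds* if every minimizer has $\widehat W=W$ up to column permutation.

## 3 Proposed Analysis

**Intuition: Items That Tell Two Classes Apart.** Move the vertex $w_k$ slightly towards $w_j$. The only nominal items that leave the simplex are those for which class $k$ is possible and class $j$ is not. The subspace does not move, so additional annotators see nothing new.

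**Definition 3.1.** The *contrast* and *coverage* of $F$ are

$$
d(F)=\min_{j\ne k}\#\{i:F_{ji}=0<F_{ki}\},\qquad r(F)=\min_k\#\{i:F_{ki}>0\}.
$$

The matrix $F$ is in *general position* if every square submatrix whose nonzero pattern contains a perfect matching is nonsingular.

Within each zero pattern, general position holds on an open set of full measure.

**Limits for Every Method.** The first result holds for every choice of posteriors.

**Theorem 3.2 (Ambiguity).** *Let $W$ have rank $K$ and let $F$ be arbitrary. There are a rank-$K$ stack $W'$ and posteriors $F'$, arbitrarily close to $W$ and $F$, with the following properties. The stack $W'$ is not a column permutation of $W$, and $F'$ has the zero pattern of $F$. Up to the order of the items, both pairs explain one data matrix, each with $d(F)$ outliers.*

*If $M\ge2$, the same holds with $r(F)$ outliers that are separated in both explanations.*

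In general position, these counts are exact up to $K$ items.

**Theorem 3.3 (Identifiability).** *Let $M\ge1$. Let $(W,F,\mathcal I)$ and $(W',F',\mathcal I')$ explain the same data, with $\operatorname{rank}W=K$ and with $F,F'$ in general position. Then $W'$ is a column permutation of $W$ in each of these cases:*

*(a) $|\mathcal I'|\le d(F)-K$;*

*(b) both explanations are separated, $d(F)\ge K$, and $|\mathcal I'|\le r(F)-K$.*

**Corollary 3.4 (Optimal Tolerance).** *The supremum of the tolerated fraction, over $n$ and all stable conditions, is as follows.*

| Posteriors | Arbitrary outliers, any $M\ge1$ | Separated outliers, any $M\ge2$ |
|---|---|---|
| Unrestricted | $\epsilon_K$ | $1/2$ |
| At most $s\le K/2$ nonzero entries per item | $\dfrac{s(K-s)}{K(K-1)+s(K-s)}$ | $\dfrac{s}{K+s}$ |

The proofs are in Appendices A and B. For $s=1$, both entries equal $1/(K+1)$. These results do not contradict [1, Fact 2.1], which places no condition on the fitted posteriors.

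**Limits of Volume Minimization.** The contrast also caps the budget in (1).

**Theorem 3.5 (Failure).** *Let $W$ have rank $K$, let $F$ be arbitrary, and let $C\ge t$. Criterion (1) fails:*

*(a) for every choice of outliers, if $C\ge t+d(F)$;*

*(b) for some choice of outliers, if $C\ge d(F)$;*

*(c) for some separated outliers, if $M\ge2$, $W>0$ and $3C\ge N+t+n/K$.*

The proof is in Appendix C. Suppose each class has one anchor and all other posteriors are positive. Then the SSC holds but $d(F)=1$, so overestimating $C$ by one already defeats the criterion.

For the matching construction, let $\tau_0>0$ be the absolute constant in Proposition 3.9.

**Assumption 3.6 (Precise Labels).** For every class $k$, some row $v$ of $W$ satisfies $v_k\ge(1-\tau_0)\sum_l v_l>0$.

A single annotator with symmetric noise rate at most $\tau_0$ satisfies this assumption. For large $K$, so does every crowd satisfying the specialist assumption of [1, Theorem 3.5], because $\|v-e_k\|\le1/K$ gives $v_k\ge(1-2K^{-1/2})\sum_l v_l$.

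**Theorem 3.7 (Success).** *Let $M\ge1$, $\operatorname{rank}W=K$ and $C\ge t$. Let $F$ consist of $L$ copies of $\mathbf 1_S/|S|$ for every nonempty $S\subseteq[K]$, and $p\ge0$ further columns, any $K$ of which are linearly independent. Put $D=L2^{K-2}$. Under Assumption 3.6, criterion (1) succeeds:*

*(a) for arbitrary outliers, if $C<D$;*

*(b) for separated outliers, if $C-t<D$ and $C\le2D+p-K$.*

*Without Assumption 3.6, the same holds with $7D/16$ in place of $D$ in the two strict inequalities.*

For $p=0$ we have $d(F)=D$, so (a) matches Theorem 3.5(b) to the item. Also $n=4D-L$. For large $L$, the criterion therefore tolerates an outlier fraction of $1/5$ under Assumption 3.6, and $7/71$ for every rank-$K$ stack.

Exponentially many items are not needed. Under Assumption 3.6, take $n=O(\zeta^{-2}K^2\log K)$ uniformly random nonempty sets $S$, where $0<\zeta<1/4$. With probability at least $0.99$, the criterion then succeeds for all $t\le C\le(1/4-\zeta)n$.

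**Corollary 3.8 (Largest Usable Budget).** *Let $M\ge2$, let $W>0$ have rank $K$, and set*

$$
\phi(\epsilon)=\min\left\{\frac{1+3\epsilon}{4},\frac{1+\epsilon}{3}\right\}.
$$

*If $C/N\ge\phi(t/N)+1/(2K)$, then for every $F$, criterion (1) fails on some separated outliers.*

*Conversely, suppose Assumption 3.6 holds and $0\le\epsilon\le c<\phi(\epsilon)$. For all large $N$, there is an $F$ containing anchors on which (1) succeeds with $C=\lfloor cN\rfloor$ against any $\lfloor\epsilon N\rfloor$ separated outliers.*

These statements are proved in Appendix E. The main step is the following inequality, proved in Appendix D.

**Proposition 3.9.** *There is an absolute $\tau_0>0$ with the following property. Let $Q$ be an invertible $K\times K$ matrix with $\mathbf 1^\top Q=\mathbf 1^\top$. Suppose $Qx\ge0$ for more than three quarters of the points $x\in\{0,1\}^K$. Suppose also that $TQ^{-1}\ge0$ for a row-stochastic $T$ whose diagonal entries are at least $1-\tau_0$. Then $|\det Q|<1$ unless $Q$ is a permutation matrix.*

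The usual SSC argument bounds the norm of each row of $Q$ by its sum. That bound is false here: $(1,1,-1,0,\dots,0)$ has nonnegative inner product with seven eighths of the cube. Our proof uses the fact that all rows share one deletion budget.

## 4 Related Works

That $d(F)\ge1$ is necessary for NMF uniqueness is classical [3, 6], as is the perturbation behind it. Our upper bound on $d(F)$ is Plotkin's double counting [7]. Recovering a factor from hyperplanes that contain many data points comes from sparse component analysis and facet-based factorization [8, 9]. The role of $r(F)$ parallels well-posedness conditions in robust subspace recovery [10]. We use these ideas to obtain matching bounds over all stable conditions.

Volume minimization was analyzed under the SSC in [4] and applied to label noise in [5]. An outlier-robust algorithm was proposed in [11], and stability under small perturbations of the data was proved in [12]. To our knowledge, neither the optimal tolerance nor the largest usable budget was previously known. Our bound without Assumption 3.6 combines the standard SSC argument with an inequality of Hollom and Portier [13].

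## 5 Conclusion

Under stable conditions on the posteriors, a crowd does not raise the tolerance to arbitrary outliers, whose limit is one fifth. The benefit of the crowd comes from the separation assumption. Even with separation, volume minimization needs a budget below an explicit frontier.

**Limitations.** The results concern exact identification, and the two models in Theorem 3.2 can be close. The positive results provide neither finite-label guarantees nor efficient algorithms. They do not detect outliers that lie inside the nominal simplex. The constant $\tau_0$ is small and is not optimized. We have not determined whether criterion (1) reaches $1/5$ without Assumption 3.6.

## A Proof of Theorem 3.2

Choose $j\ne k$ so that $J=\{i:F_{ji}=0<F_{ki}\}$ has size $d(F)$. Form $W'$ by replacing $w_k$ with $(1-\delta)w_k+\delta w_j$. For a column $f$ outside $J$, put

$$
f'_k=\frac{f_k}{1-\delta},\qquad f'_j=f_j-\frac{\delta f_k}{1-\delta},
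$$

and leave the other entries unchanged. Then $W'f'=Wf$. For small $\delta>0$, the vector $f'$ lies in $\Delta_K$ and has the support of $f$. For columns in $J$, put $f'=f$.

Consider $G=[WF,\;W'F(:,J)]$. The pair $(W,F)$ explains it with the appended columns as outliers. The pair $(W',F')$ explains it with the columns $WF(:,J)$ as outliers.

If $M\ge2$, the set $(\Delta_K)^M$ spans a space of dimension $M(K-1)+1>K$. It therefore contains some $v\notin\operatorname{range}(W)$. Let $J$ now be the support of a row $k$ attaining $r(F)$. Replace $w_k$ with $(1-\delta)w_k+\delta v$, take $F'=F$, and define $G$ as before. Whenever $f_k>0$, we have $W'f\notin\operatorname{range}(W)$ and $Wf\notin\operatorname{range}(W')$. Both explanations are therefore separated. ∎

## B Proofs of Theorem 3.3 and Corollary 3.4

**Theorem 3.3.** In general position, the rank of a submatrix equals the size of a largest matching in its nonzero pattern.

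Let $H,H'$ be the restrictions of $F,F'$ to the items nominal in both explanations. Since $d(F)\le r(F)$, in either case every row of $H$ has at least $K$ nonzero entries. A greedy matching gives $\operatorname{rank}H=K$. From $WH=W'H'$ we obtain an invertible $Q$ with

$$
W=W'Q,\qquad H'=QH,\qquad \mathbf 1^\top Q=\mathbf 1^\top.
$$

In case (a), $d(H)\ge K$. In case (b), the ranges of $W$ and $W'$ agree, so separation gives $\mathcal I=\mathcal I'$. Then $H=F$, and again $d(H)\ge K$.

Fix $j$, and let $Z$ be the zero set of row $j$ of $H$. Every other row has at least $K$ nonzero entries in $Z$. Thus $H(:,Z)$ has rank $K-1$, even after any one column is deleted. The same holds for $H'(:,Z)$.

By König's theorem, the nonzero entries of $H'(:,Z)$ are covered by $K-1$ rows and columns in total. This cover contains no column, since deleting that column would lower the rank. Hence some row of $H'$ vanishes on $Z$. The columns of $H(:,Z)$ span $e_j^\perp$, so the corresponding row of $Q$ is a nonzero multiple of $e_j^\top$.

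This holds for every $j$. Since its column sums are one, $Q$ is a permutation matrix. ∎

**Corollary 3.4.** If column $i$ has $s_i$ nonzero entries, double counting gives

$$
K(K-1)\,d(F)\le\sum_i s_i(K-s_i),\qquad K\,r(F)\le\sum_i s_i. \tag{2}
$$

By Theorem 3.2, a stable condition containing $F$ tolerates fewer than $d(F)$ arbitrary outliers and fewer than $r(F)$ separated outliers. This gives all four upper bounds.

For the lower bounds, use each $s$-subset as a support $L$ times. Let $\mathcal H$ consist of the matrices in general position with this pattern, in any column order. It is stable, and equality holds throughout (2). Apply Theorem 3.3 and let $L\to\infty$. This proves the second row of the table, and $s=\lfloor K/2\rfloor$ gives $\epsilon_K$.

For the entry $1/2$, use $K$ anchors per class and $L$ columns of full support. Then $d=K$, $r=L+K$ and $n=L+K^2$, and Theorem 3.3(b) applies. ∎

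## C Proof of Theorem 3.5

The first construction in Appendix A multiplies the objective by $(1-\delta)^2$ and loses only $d(F)$ nominal items. Discarding these items and all outliers proves (a). If the outliers are placed at $w_j$, they need not be discarded. This proves (b).

For (c), choose $j$ so that the number $o$ of columns equal to the facet centre $(\mathbf 1-e_j)/(K-1)$ is at most $n/K$. Let $z$ be the number of columns with $f_j=0$. We give two explanations of smaller volume than the truth.

*Moving a vertex.* Take $v\in(\Delta_K)^M\setminus\operatorname{range}(W)$ and $k\ne j$. Place every outlier at $(1-\delta)w_k+\delta v$, and replace $w_j$ with this point. The outliers are separated, and the volume tends to zero with $\delta$. This explanation discards $n-z$ items.

*Tilting a facet.* Choose $u^0$ with $u^0_j=0$ and $\mathbf 1^\top u^0=0$ that is orthogonal to none of the $z-o$ noncentral columns on the facet. Choose its sign so that at most half of these inner products are negative. For small $\eta>0$, the vector $u=u^0-\eta(\mathbf 1-e_j)$ has negative sum, and $u^\top f<0$ for at most $(z+o)/2$ columns on the facet. Put

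$$
Q=I+\delta\bigl(e_ju^\top-\operatorname{diag}(u)\bigr).
$$

Its column sums are one. For small $\delta>0$, we have $\det Q=\prod_k(1-\delta u_k)>1$ and $WQ^{-1}>0$. Also $Qf\ge0$ for all nominal columns except those just counted. Thus $WQ^{-1}$ has smaller volume and discards at most $t+(z+o)/2$ items.

If both explanations exceeded the budget, then

$$
3C<(n-z)+2t+z+o\le N+t+n/K,
$$

contrary to the hypothesis. ∎

## D Proof of Proposition 3.9

Write $\tau=\tau_0\le1/30$. All implied constants are absolute.

Put $a=Q\mathbf 1$, so that $\sum_j a_j=K$. With $\sigma=2x-\mathbf 1$, define

$$
\mathcal S=\{\sigma\in\{\pm1\}^K:a+Q\sigma\ge0\},\qquad \mathcal B=\mathcal S\cap(-\mathcal S).
$$

These sets have densities greater than $3/4$ and $1/2$, respectively. On $\mathcal B$ we have $|Q\sigma|\le a$. By the pigeonhole principle:

> (∗) For every nonempty set of coordinates, two points of $\mathcal B$ differ in exactly those coordinates.

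Applying (∗) to one coordinate gives $|Q_{jk}|\le a_j$. Since $Q$ is invertible, $a>0$. Put $V=\operatorname{diag}(a)^{-1}Q$. Then $V\mathbf 1=\mathbf 1$ and $|V_{jk}|\le1$.

**Step 1: $V$ is close to a permutation.** The matrix $P=TV^{-1}=TQ^{-1}\operatorname{diag}(a)$ is row-stochastic. For $\sigma\in\mathcal B$, the vector $y=V\sigma$ lies in $[-1,1]^K$ and satisfies $Py=T\sigma$. Therefore

$$
\sum_jP_{ij}(1-\sigma_i y_j)\le2\tau\qquad\text{for all }i, \tag{3}
$$

and every summand is nonnegative.

Call row $i$ *heavy* if it has an entry at least $1/4$, and fix a column $\pi(i)$ containing such an entry. By (3), $y_{\pi(i)}$ has the sign of $\sigma_i$ throughout $\mathcal B$. The map $\pi$ is injective, since two coordinates cannot agree on more than half of the cube.

For any row $i$, add (3) at two points of $\mathcal B$ that differ only at $i$. For each heavy $k\ne i$, the factor $1-\sigma_i y_{\pi(k)}$ is at least one at one of these points. Hence

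$$
\sum_{k\text{ heavy},\ k\ne i}P_{i,\pi(k)}\le4\tau. \tag{4}
$$

Suppose the set $X$ of non-heavy rows has size $\ell>0$. Let $Y$ be the $\ell$ columns outside the image of $\pi$. By (3) and (4),

$$
\sigma_X^\top P_{XY}\,y_Y\ge\ell(1-6\tau)\qquad\text{on }\mathcal B.
$$

Cauchy–Schwarz gives $\|P_{XY}^\top\sigma_X\|^2\ge\ell(1-6\tau)^2>\ell/2$ on $\mathcal B$. But the mean of this quantity over the cube is $\|P_{XY}\|_F^2\le\ell/4$, a contradiction.

So every row is heavy. Permute the rows of $Q$ so that $\pi$ is the identity. Then (4) gives $P_{ii}\ge1-4\tau$. In the maximum absolute row sum norm,

$$
\|V-I\|_\infty=\|P^{-1}(T-P)\|_\infty\le\frac{10\tau}{1-8\tau}\le\delta:=15\tau\le\tfrac12.
$$

**Step 2: The off-diagonal part is controlled.** Write $V=I-\operatorname{diag}(\mu)+U$, where $U$ has zero diagonal and rows $u_j$. Then $\mu_j\ge0$ and $\mu_j+\|u_j\|_1\le\delta$. With $\psi(x)=x-1-\log x$, put

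$$
\Gamma=\sum_j\bigl(\psi(a_j)+\mu_j\bigr)=-\sum_j\log a_j+\sum_j\mu_j,\qquad R=\sqrt\Gamma+\Gamma.
$$

We claim that

$$
\|U\|_F^2=O(\Gamma). \tag{5}
$$

Let $b_j=a_ju_j$, $\nu_j=a_j\mu_j$, $\bar\nu=\sum_j\nu_j$ and $h=\sum_jb_j$. The column sums of $Q$ give $h=\mathbf 1-a+\nu$. The definition of $\mathcal S$ gives

$$
b_j\cdot\sigma\ge-\nu_j\qquad\text{if }\sigma\in\mathcal S\text{ and }\sigma_j=-1. \tag{6}
$$

We use the elementary bound $\psi(x)\ge(x-1)^2/(2\max\{1,x\})$. It implies $x\le2+8\psi(x)$, and $\psi(x)\ge1/8$ for $x\le1/2$. Consequently

$$
\max_ja_j\le2+8\Gamma,\qquad \bar\nu\le8\Gamma,\qquad \|a-\mathbf 1\|^2\le2(2+8\Gamma)\Gamma.
$$

In particular, $\|h\|=O(R)$.

*The largest row.* Fix $k$. There is a sign $\varepsilon_k$ such that $\mathcal S$ has density greater than $3/4$ in the half-cube $\sigma_k=\varepsilon_k$. For every $j\ne k$, it then has density greater than $1/2$ in the subcube $\sigma_k=\varepsilon_k$, $\sigma_j=-1$. It therefore contains a point of that subcube together with the point obtained by negating all remaining coordinates.

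Averaging (6) over these two points gives $\varepsilon_kb_{jk}\ge-\nu_j$. The sign $\varepsilon_k$ is the same for all $j$, and $\sum_jb_{jk}=h_k$. Hence $|b_{jk}|\le|h_k|+\bar\nu$. It follows that

$$
\|b_j\|^2\le\|b_j\|\,\|h\|+\bar\nu\|b_j\|_1\le\|b_j\|\,\|h\|+\bar\nu a_j.
$$

Thus $\rho:=\max_j\|b_j\|=O(R)$.

*The sum of the rows.* Let $g$ be the indicator of $\mathcal S$, with Fourier coefficients $\hat g_j=\mathbb E[g\sigma_j]$ and $\hat g_{jk}=\mathbb E[g\sigma_j\sigma_k]$. Let $\mathbb E_j$ denote expectation conditional on $\sigma_j=-1$. Then

$$
\sqrt{\mathbb E_j(1-g)}\le\sqrt{\tfrac14+|\hat g_j|}\le\tfrac12+|\hat g_j|.
$$

The sum $b_j\cdot\sigma$ does not involve $\sigma_j$. Its fourth moment is at most $3\|b_j\|^4$, so Hölder's inequality gives $\mathbb E_j|b_j\cdot\sigma|\ge\|b_j\|/\sqrt3$. With $c_0=1/\sqrt3-1/2>0$, Cauchy–Schwarz yields

$$
\mathbb E_j\bigl[g\,|b_j\cdot\sigma|\bigr]\ge(c_0-|\hat g_j|)\|b_j\|.
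$$

On the other hand, (6) gives

$$
\mathbb E_j\bigl[g\,|b_j\cdot\sigma|\bigr]\le2\nu_j+\mathbb E_j[g\,b_j\cdot\sigma]=2\nu_j+\sum_{k\ne j}b_{jk}(\hat g_k-\hat g_{jk}).
$$

Sum over $j$, and put $\Sigma=\sum_j\|b_j\|$. By Parseval's identity and Cauchy–Schwarz,

$$
c_0\Sigma\le2\bar\nu+\|h\|+3\Bigl(\sum_j\|b_j\|^2\Bigr)^{1/2}\le2\bar\nu+\|h\|+3\sqrt{\rho\Sigma}.
$$

Therefore $\Sigma=O(R)$.

Rows with $a_j\ge1/2$ satisfy $\|u_j\|\le2\|b_j\|$. There are at most $8\Gamma$ other rows, and every row has $\|u_j\|\le1$. Thus $\sum_j\|u_j\|=O(R)$, and

$$
\|U\|_F^2=O(\min\{R,R^2\})=O(\Gamma).
$$

This proves (5).

**Step 3: The determinant.** Every eigenvalue $\lambda$ of $V-I$ has $|\lambda|\le\delta\le1/2$. Hence

$$
\log|1+\lambda|\le\operatorname{Re}(\lambda-\lambda^2/2)+\delta|\lambda|^2.
$$

Schur's inequality and (5) give $\sum|\lambda|^2\le\|V-I\|_F^2=O(\Gamma)$. Summing over the eigenvalues and adding $\sum_j\log a_j$, we get

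$$
\log|\det Q|\le-\Gamma-\frac12\sum_{j\ne k}U_{jk}U_{kj}+O(\delta\Gamma). \tag{7}
$$

Apply (∗) to $\{j,k\}$. For some sign $\eta$, it gives $|V(e_j+\eta e_k)|\le\mathbf 1$. Rows $j$ and $k$ imply $\eta U_{jk}\le\mu_j$ and $\eta U_{kj}\le\mu_k$. So if $U_{jk}U_{kj}<0$, then $|U_{jk}|\le\mu_j$ or $|U_{kj}|\le\mu_k$.

Let $U'$ retain only the entries with $|U_{jk}|\le\mu_j$. Then $\|U'\|_F^2\le\sum_j\mu_j\|u_j\|_1\le\delta\Gamma$, and

$$
-\frac12\sum_{j\ne k}U_{jk}U_{kj}\le\|U'\|_F\|U\|_F=O(\sqrt\delta\,\Gamma).
$$

For a sufficiently small absolute $\tau_0$, (7) gives $\log|\det Q|\le-\Gamma/2$. If $\Gamma=0$, then $a=\mathbf 1$, $\mu=0$ and, by (5), $U=0$. In that case $Q=I$ after the row permutation. ∎

## E Proofs of Theorem 3.7 and Corollary 3.8

**Theorem 3.7.** A nonzero linear form is nonzero on at least half of $\{0,1\}^K$: pair the points along a coordinate with a nonzero coefficient. It is therefore nonzero on at least $2D+\max\{0,p-K+1\}$ columns of $F$. In both cases this exceeds $C$, so the nominal columns retained by any minimizer have rank $K$.

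It follows that $W=\widehat WQ$ for an invertible $Q$ with column sums one. The truth is feasible, so $|\det Q|\ge1$. Every retained nominal column satisfies $Qf\ge0$.

Fewer than $D$ nominal columns are discarded. In case (b), this is because $\operatorname{range}(\widehat W)=\operatorname{range}(W)$, so all $t$ outliers must be discarded. If $Q\mathbf 1_S\not\ge0$, all $L$ copies of that column are discarded. Hence fewer than $2^{K-2}$ points of the cube violate $Qx\ge0$.

Under Assumption 3.6, normalize the specified rows of $W$ to form $T$. Since $WQ^{-1}=\widehat W\ge0$, Proposition 3.9 shows that $Q$ is a permutation matrix.

Without that assumption, the smaller budget leaves a fraction of violating points below $7/64$. Use $a$, $\mathcal B$ and (∗) from Appendix D, which did not involve $T$. Hollom and Portier [13] proved that

$$
\Pr\bigl(|q\cdot\sigma|\ge\|q\|\bigr)\ge7/32
$$

for every real vector $q$ and independent uniform signs $\sigma$. By symmetry, a row $q_j$ of $Q$ with $\|q_j\|>a_j$ would produce a violating fraction of at least $7/64$. Thus $\|q_j\|\le a_j$ for all $j$. Hadamard's inequality and $\sum_ja_j=K$ give

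$$
1\le|\det Q|\le\prod_j\|q_j\|\le\prod_ja_j\le1.
$$

So $a=\mathbf 1$ and $Q$ is orthogonal. On $\mathcal B$, the relations $|Q\sigma|\le\mathbf 1$ and $\|Q\sigma\|^2=K$ force $Q\sigma\in\{\pm1\}^K$. By (∗), every column of $Q$ is integral. Each has norm one and sum one, so $Q$ is a permutation matrix. ∎

**The Sampled Construction.** Intersections of $K$ halfspaces in $\mathbb R^K$ have VC dimension $O(K^2\log K)$ [14]. With the stated $n$ and probability at least $0.99$, their empirical frequencies are all within $\zeta$ of their probabilities. On this event, every hyperplane through the origin misses more than $C$ sampled columns. Likewise, every $Q$ with at least $2^{K-2}$ violating cube points violates more than $C$ sampled columns. The preceding proof then applies. ∎

**Corollary 3.8.** By (2), $d(F)\le(1/4+1/(2K))n$. Parts (a) and (c) of Theorem 3.5 now give the first assertion.

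For the converse, $c<\phi(\epsilon)$ allows us to choose $x>c-\epsilon$ such that

$$
4x<1-\epsilon,\qquad c<1-\epsilon-2x.
$$

Take $L=\lfloor xN/2^{K-2}\rfloor$ and $p=N-t-L(2^K-1)$. As $N\to\infty$ with $K$ fixed, $D=xN-O_K(1)$ and $p\ge(1-\epsilon-4x)N$. Both inequalities of Theorem 3.7(b) therefore hold for all large $N$. ∎
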